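\documentclass[11pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,enumerate,hyperref}

\DeclareMathOperator{\CV}{CV}
\newcommand{\PP}{\mathds P}
\newcommand{\EE}{\mathds E}
\newcommand{\one}{\mathds 1}
\newcommand{\risk}{\mathcal E}
\newcommand{\z}{{\bm z}}
\newcommand{\Z}{{\bm Z}}
\newcommand{\dd}{\,\mathrm d}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Relative Concentration Inequalities for Cross-validation with Convex Losses in Scattered Data Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation is used to rank reconstructions with small errors, so a guarantee for it has to be small compared to these errors.
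Bartel and Hielscher bounded the difference between the leave-one-out score and the risk for methods with uniform error $C_1$ and sensitivity $C_2$ on a likely set of samples of size $n$.
Under these assumptions we show that, at confidence level $1-\delta$, the square roots of the score and of the mean risk of the leave-one-out models differ by $O(C_2\log(1/\delta)+C_1\sqrt{\log(1/\delta)/n})$.
Compared with the recent logarithm-free stability bounds, this replaces the uniform error in the stability term by the root mean square error.
Our main result is an inequality of the same kind for all convex losses at once, and hence for all rearrangement-invariant norms.
The sensitivity enters only as a shift of the errors by $O(C_2\log(\log(n)/\delta))$.
This order is optimal, including the iterated logarithm.

As an application, we show that cross-validation selects an asymptotically optimal kernel width for Shepard's model on noiseless data.
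\end{abstract}

\section{Introduction}

In scattered data approximation a function $f\colon\Omega\to Y$, with values in a normed space, is known only at $n$ nodes $x_1,\dots,x_n$.
We take the nodes to be independent draws from a probability measure $\rho$.
We write $\z$ for the sample, or $\Z$ when it is viewed as random, and $\z_{-i}$ for the sample without its $i$th entry.
A family of methods $R_h$ turns samples into approximations of $f$, and one has to choose $h$.
The criterion of interest is the \emph{risk functional}, and its usual computable substitute is the \emph{leave-one-out cross-validation score}, cf.\,\cite{GHW79,GKKH02}:
\[
  \risk(R_h(\z))=\int_\Omega|R_h(\z)-f|^2\dd\rho,
  \qquad
  \CV(\z,h)=\frac1n\sum_{i=1}^n|R_h(\z_{-i})(x_i)-f(x_i)|^2 .
\]

Bartel and Hielscher \cite{BH21} compared the two for finite $n$.
They assume that, on a set of samples of probability $1-\gamma$, the uniform error is at most $C_1$ and each changed node moves the reconstruction by at most $C_2$.
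If $M$ bounds all reconstructions, their main result \cite[Theorem~3.8]{BH21} says that $|\CV(\Z,h)-\risk(R_h(\Z_{-1}))|$ is at most
\begin{equation}\label{eq:BH}
  \max\Big\{2\gamma(M+\|f\|_\infty)^2,\
  \sqrt2\,C_1\Big(\frac{C_1}{\sqrt n}+4\sqrt n\,C_2\Big)\big(\sqrt{2n}\,\gamma+\sqrt{\log(1/\delta)}\big)\Big\}
\end{equation}
with probability $1-2(\gamma+\delta)$.
The proof uses an extension of McDiarmid's inequality \cite{Combes15}.

For $\gamma=0$ the second assumption is uniform stability \cite{BE02}.
In that theory the factor $\sqrt n$ in front of $C_2$ was reduced to logarithms in \cite{FV19,BKZ20} and removed by Nguyen-Cung and Nguyen \cite{NN26a}.
The strongest published form we know is their variance-dependent bound \cite{NN26b}.
Put $p=\log(5/\delta)$ and bound the variance of the squared error by $C_1^2\risk$.
For methods which ignore the order of the data, it then reads
\begin{equation}\label{eq:NN}
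  |\CV-\risk|\lesssim C_1C_2\,p+C_1\sqrt{\risk p/n}+C_1^2p/n,
\end{equation}
where $\lesssim$ hides an absolute constant.
For general bounded losses the stability term is optimal \cite{Dew26,NN26b}.
Other assumptions are treated in \cite{AS19,AV22}.

In approximation problems, however, the risk is often far below $C_1^2$, and $C_1C_2$ can be as large as the risk itself.
Then \eqref{eq:NN} does not show that $\CV/\risk$ is close to one.
The difficulty grows with the steepness of the loss: for the $\alpha$th power of the error the stability term is $\alpha C_1^{\alpha-1}C_2p$.
Bounds that scale with the risk are known for smooth losses under complexity assumptions \cite{SST10}, and in expectation under stability \cite{LY20}.
Comparisons of leave-one-out residuals and true errors up to a shift appear in the study of prediction intervals \cite{BCRT21,SL18,ALS23}.

In this paper we remove the steepness of the loss from the stability term.
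First we prove that, with probability $1-\gamma-\delta$,
\begin{equation}\label{eq:intro}
  \big|\sqrt{\CV}-\sqrt{\risk}\big|\lesssim C_2\,p+C_1\sqrt{p/n}.
\end{equation}
Here $\risk$ is the mean risk of the $n$ leave-one-out models.
If the order of the data plays no role, it may be the risk of $R_h(\Z_{-1})$, as in \eqref{eq:BH}.
Inequality \eqref{eq:intro} replaces $C_1C_2p$ in \eqref{eq:NN} by $\sqrt{\risk}\,C_2p+(C_2p)^2$.
It does not involve $M$, and $\gamma$ appears only in the probability.
Second, we prove a version of \eqref{eq:intro} which holds on a single event for all convex losses.
Its price is an additional $\log\log n$ in $p$, and we show that this price cannot be avoided.

The paper is organized as follows.
Section~\ref{sec:tool} provides the inequality which takes the place of McDiarmid's.
Section~\ref{sec:framework} contains the bound for the squared loss in Theorem~\ref{thm:square}, the main result for all convex losses in Theorem~\ref{thm:main}, and the matching lower bounds in Theorem~\ref{thm:lower}.
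In Section~\ref{sec:shepard} we turn to Shepard's model, the example of \cite{BH21}, and justify the choice of its kernel width by cross-validation in Theorem~\ref{thm:oracle}.

\section{A Bernstein-type concentration inequality}\label{sec:tool}

Since $f$ is fixed, we identify a sample with its nodes and write $\z=(x_1,\dots,x_n)$ and $\Z=(X_1,\dots,X_n)\sim\rho^n$.
The number of entries in which two samples differ is $d(\z,\z')$.
All given sets and functions are assumed to be measurable, and $\mathds N=\{1,2,\dots\}$.
A \emph{family on} $S\subset\Omega^n$ is a tuple $g=(g_1,\dots,g_n)$ of functions $g_i\colon S\times\Omega\to[0,\infty)$.
Its empirical and true means are
\[
  \widehat g(\z)=\frac1n\sum_{i=1}^n g_i(\z,x_i)
  \quad\text{and}\quad
  \overline g(\z)=\frac1n\sum_{i=1}^n\int_\Omega g_i(\z,y)\dd\rho(y).
\]

\begin{definition}\label{def:stable}
A family $g$ on $S$ is \emph{$b$-stable in mean} if for every $r\in\mathds N$ there is a family $u$ on $S$ with $\overline u\le br$ for which one of the following alternatives holds.
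\begin{enumerate}[(a)]
\item We have $|g_i(\z,y)-g_i(\z',y)|\le u_i(\z,y)$ for all $i$, $y$ and $\z,\z'\in S$ with $d(\z,\z')\le r$.
\item We have $g_i(\z,y)-g_i(\z',y)\le u_i(\z,y)$ for all such arguments, and also $\widehat u\le br$.
\end{enumerate}
The alternative may depend on $r$.
\end{definition}

The next lemma bounds the expectation of a product by counting fixed points of a random map.
This idea is due to Nguyen-Cung and Nguyen \cite[Lemma~3]{NN26a}, who used it on the discrete cube under uniform bounds on the differences.
We need one-sided bounds that hold only in mean and only on a subset.
For this we use rejection sampling with shared randomness, cf.\,\cite{Hol09}, and count only fixed points that are robust.

\begin{lemma}\label{lem:product}
Let $\varphi$ be a family on $S$ with values in $[1/2,3/2]$.
Suppose that for every $r\in\mathds N$ there are families $v^r,w^r$ on $S$ with $\widehat{v^r}+\overline{w^r}\le r/(20n)$ and
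\begin{equation}\label{eq:vw}
  \varphi_i(\z,y)-\varphi_i(\z',y)\le\max\{v_i^r(\z,y),\,w_i^r(\z',y)\}
  \quad\text{whenever } d(\z,\z')\le r .
\end{equation}
Put $m_i(\z)=\int\varphi_i(\z,\cdot)\dd\rho$ and $\Pi(\z)=\prod_{i=1}^n\varphi_i(\z,x_i)/m_i(\z)$.
Then $\int_S\Pi\dd\rho^n\le2$.
\end{lemma}

\begin{proof}
For $1\le i\le n$ and $j\in\mathds N$ let $Y_{ij}\sim\rho$ and let $U_{ij}$ be uniform on $[0,2]$, all independent.
A multi-index $\bm k\in\mathds N^n$ selects the sample $\bm Y_{\bm k}=(Y_{ik_i})_{i=1}^n$.
We call $\bm k$ \emph{fixed} if $\z=\bm Y_{\bm k}$ lies in $S$ and, for every $i$,
\[
  U_{ik_i}\le\varphi_i(\z,x_i)
  \quad\text{and}\quad
  U_{ij}>\varphi_i(\z,Y_{ij})\ \text{ for all } j<k_i .
\]
For such $\bm k$ we call the index $i$ \emph{$r$-fragile} if
\[
  \varphi_i(\z,x_i)-U_{ik_i}\le v^r_i(\z,x_i)
  \quad\text{or}\quad
  U_{ij}-\varphi_i(\z,Y_{ij})\le w_i^r(\z,Y_{ij})\ \text{ for some } j<k_i .
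\]
A fixed $\bm k$ is \emph{robust} if, for every $l\in\mathds N$, fewer than $l$ indices are $2l$-fragile.

There is at most one robust multi-index.
Indeed, suppose that $\bm k$ and $\bm k'$ are robust and differ in $r\ge1$ positions, and put $l=\lceil r/2\rceil$.
Their samples satisfy $d(\z,\z')\le2l$.
If $k_i<k_i'$, then
\[
  \varphi_i(\z',x_i)<U_{ik_i}\le\varphi_i(\z,x_i),
\]
so by \eqref{eq:vw} the index $i$ is $2l$-fragile for $\bm k$ or for $\bm k'$.
The same is true if $k_i>k_i'$.
Hence $r\le2(l-1)<r$, a contradiction.

Now let $\z\in S$ and condition on $\bm Y_{\bm k}=\z$.
The variables belonging to different $i$ remain independent.
Abbreviate $\varphi_i=\varphi_i(\z,x_i)$, $m_i=m_i(\z)$, $v_i=v_i^r(\z,x_i)$ and $w_i=\int w_i^r(\z,\cdot)\dd\rho$.
Then
\[
  \sum_{\bm k}\PP\{\bm k\text{ fixed}\mid \bm Y_{\bm k}=\z\}
  =\prod_{i=1}^n\sum_{k\ge1}\Big(1-\frac{m_i}2\Big)^{k-1}\frac{\varphi_i}2=\Pi(\z).
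\]
If we also require $i$ to be $r$-fragile, the $i$th factor becomes at most
\[
  \sum_{k\ge1}\Big[\Big(1-\frac{m_i}2\Big)^{k-1}\frac{v_i}2
  +(k-1)\Big(1-\frac{m_i}2\Big)^{k-2}\frac{w_i}2\,\frac{\varphi_i}2\Big]
  =\frac{\varphi_i}{m_i}\,a_i,
  \qquad a_i=\frac{v_i}{\varphi_i}+\frac{w_i}{m_i}.
\]
For $r=2l$ we have $\sum_ia_i\le l/5$.
Thus $\sum_{|I|=l}\prod_{i\in I}a_i\le(l/5)^l/l!\le\mathrm e^{-1}(\mathrm e/5)^l$.
The sum of these bounds over $l\in\mathds N$ is $1/(5-\mathrm e)<1/2$.
A union bound over $l$ and $I$ therefore gives
\[
  \sum_{\bm k}\PP\{\bm k\text{ robust}\mid\bm Y_{\bm k}=\z\}\ge\Pi(\z)/2 .
\]
Every $\bm Y_{\bm k}$ has distribution $\rho^n$.
So the integral of the left-hand side over $S$ is the expected number of robust multi-indices, which is at most one.
\end{proof}

\begin{theorem}\label{thm:bernstein}
Let $b,D,V,p>0$.
Let $g$ be a family on $S$ with values in $[0,D]$ which is $b$-stable in mean and satisfies $\widehat{g^2}\le V$ on $S$.
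Then
\[
  \PP\Big\{\Z\in S,\ |\widehat g(\Z)-\overline g(\Z)|>2\sqrt{\frac{Vp}n}+\frac{2Dp}n+20bp\Big\}\le4\mathrm e^{-p}.
\]
\end{theorem}

\begin{proof}
Put $\lambda=\min\{\sqrt{p/(nV)},\,1/(2D),\,1/(20nb)\}$ and $\varphi_i=1\pm\lambda g_i$.
Given $r$, let $u$ be as in Definition~\ref{def:stable}.
For the plus sign under alternative (b) take $(v^r,w^r)=(\lambda u,0)$.
In the other three cases take $(v^r,w^r)=(0,\lambda u)$.
Then Lemma~\ref{lem:product} applies.
Since $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$, we have
\[
  \log\Pi\ge\pm n\lambda(\widehat g-\overline g)-n\lambda^2V\quad\text{on } S .
\]
By Markov's inequality, for each sign the subset of $S$ where $\pm(\widehat g-\overline g)>\lambda V+p/(n\lambda)$ has probability at most $2\mathrm e^{-p}$.
It remains to insert $\lambda$.
\end{proof}

\section{General framework}\label{sec:framework}

We fix $n\ge2$ and a method $R_h$, and denote the errors of the leave-one-out models by
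\[
  e_i(\z,y)=|R_h(\z_{-i})(y)-f(y)| .
\]
We treat the squared loss first.
The result for all convex losses then takes three steps.
Lemma~\ref{lem:tails} compares the tails of the residuals $e_i(\z,x_i)$ with those of the true errors up to a constant factor.
Lemma~\ref{lem:hinge} compares the integrated tails much more precisely.
Theorem~\ref{thm:main} combines the two.
The assumptions are those of \cite[Definitions~2.1 and~3.1]{BH21}.

\begin{definition}\label{def:xi}
A set $\Xi\subset\Omega^n$ is \emph{admissible} with constants $C_1,C_2>0$ if for all $\z,\z'\in\Xi$, $y\in\Omega$ and $1\le i\le n$
\begin{enumerate}[(i)]
\item $e_i(\z,y)\le C_1$,
\item $|R_h(\z_{-i})(y)-R_h(\z'_{-i})(y)|\le C_2\,d(\z_{-i},\z'_{-i})$.
\end{enumerate}
We put $\gamma=\PP\{\Z\notin\Xi\}$.
\end{definition}

A \emph{convex loss} is a convex function $\Phi\colon\mathds R\to[0,\infty)$ which vanishes on $(-\infty,0]$.
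Its score and its risk are
\[
  \CV_\Phi(\z)=\frac1n\sum_{i=1}^n\Phi(e_i(\z,x_i))
  \quad\text{and}\quad
  \risk_\Phi(\z)=\frac1n\sum_{i=1}^n\int_\Omega\Phi(e_i(\z,y))\dd\rho(y).
\]
For $\Phi(t)=t_+^2$ these are $\CV=\CV(\z,h)$ and $\overline\risk=\frac1n\sum_i\risk(R_h(\z_{-i}))$.

\begin{remark}\label{rem:sym}
\begin{enumerate}[(i)]
\item
Usually $R_h$ and $\Xi$ are invariant under permutations of the data.
Swapping $x_1$ and $x_i$ in condition (ii) then gives $|e_i-e_1|\le C_2$ on $\Xi\times\Omega$.
Hence all upper bounds below hold for the risk of the single model $R_h(\z_{-1})$ after adding $C_2$ to the quantities $\zeta$ and $\eta$.
\item
For methods which depend on the order, the average over $i$ is needed.
Let $\rho$ be uniform on $\{-1,1\}$ and $f=0$, and let $R_h$ map nodes $y_1,\dots,y_{n-1}$ to the constant $A\sqrt n+\sum_j(-1)^jy_j$.
The samples for which all leave-one-out models lie in $[0,2A\sqrt n]$ form an admissible set with $C_1=2A\sqrt n$ and $C_2=2$.
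Kolmogorov's inequality gives $\gamma\lesssim A^{-2}$.
On this set $\sqrt{\CV}-\sqrt{\risk(R_h(\z_{-1}))}\ge\frac1n\sum_i(e_i-e_1)$, which is a Rademacher sum with standard deviation of order $\sqrt n$.
\end{enumerate}
\end{remark}

For the squared loss we divide the loss by the root mean square error, enlarged by a constant.
The quotient is convex in both arguments, which gives alternative (b) of Definition~\ref{def:stable}.

\begin{theorem}\label{thm:square}
Let $\Xi$ be admissible, $0<\delta<1$, $p=\log(5/\delta)$ and
\[
  \zeta=\zeta(p)=7C_1\sqrt{p/n}+180\,C_2\,p .
\]
Then with probability at least $1-\gamma-\delta$ we have $\Z\in\Xi$ and
\[
  \big|\sqrt{\CV}-\sqrt{\overline\risk}\big|\le\zeta .
\]
On this event, in particular,
$|\CV-\overline\risk|\le\min\big\{2C_1\zeta,\ 2\zeta\sqrt{\min\{\CV,\overline\risk\}}+\zeta^2\big\}$.
\end{theorem}

\begin{proof}
Write $A=\sqrt{\CV}$ and $B=\sqrt{\overline\risk}$.
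The triangle inequality in $L_2$ gives $|B(\z)-B(\z')|\le C_2d(\z,\z')$ on $\Xi$.
For $p'>0$ and $t\ge\zeta(p')$ put
\[
  S=\{\z\in\Xi: t<|A-B|\le2t\},\qquad W=B+2t,\qquad g_i=e_i^2/W .
\]
The function $(e,W)\mapsto e^2/W$ is convex for $W>0$, so it lies above its tangent planes.
Hence, for $\z,\z'\in S$ with $d(\z,\z')\le r$,
\[
  g_i(\z,y)-g_i(\z',y)\le C_2r\Big(\frac{2e_i(\z,y)}{W(\z)}+\frac{e_i(\z,y)^2}{W(\z)^2}\Big)=:u_i(\z,y).
\]
On $S$ we have $A,B\le W$, so the Cauchy--Schwarz inequality gives $\widehat u,\overline u\le3C_2r$.
Thus $g$ is $3C_2$-stable in mean.
Moreover, $g_i\le C_1^2/(2t)$ and $\widehat{g^2}\le C_1^2A^2/W^2\le C_1^2$.
On the other hand, $W\le3(A+B)$ on $S$, and therefore
\[
  |\widehat g-\overline g|=\frac{|A-B|(A+B)}W>\frac t3
  \ge2C_1\sqrt{\frac{p'}n}+\frac{C_1^2p'}{tn}+60C_2p' .
\]
Theorem~\ref{thm:bernstein} yields $\PP\{\Z\in S\}\le4\mathrm e^{-p'}$.
We use this with $t=2^j\zeta(p)$ and $p'=2^jp$ for $j\ge0$, and obtain
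\[
  \PP\{\Z\in\Xi,\ |A-B|>\zeta\}\le4\sum_{j\ge0}\mathrm e^{-2^jp}\le\frac{4\mathrm e^{-p}}{1-\mathrm e^{-p}}\le\delta .
\]
The last claim follows from $A+B\le\min\{2C_1,\,2\min\{A,B\}+\zeta\}$.
\end{proof}

We now prepare the result for all convex losses.
In the next two lemmata we assume that $\Xi$ is admissible with $C_1=1$, that $n\ge\mathrm e^8$, and that $0<\delta<1$.
We put
\[
  \beta=C_2+\frac1n,\qquad q=\log\frac{5\log n}\delta,\qquad N=\lceil\log n\rceil,\qquad
  G=\{\mathrm e^{-j/N}: j=0,\dots,2N^2\}.
\]
Then $8\le N\le n$, $\mathrm e^{-q}\le\delta/(4N)$ and $\min G\le n^{-2}$.
Neighbours in $G$ have ratio $\mathrm e^{1/N}\le1+2/N$.

For $\z\in\Xi$ we define the distributions of the true errors and of the residuals by
\[
  \mu(I)=\frac1n\sum_{i=1}^n\rho\{y:e_i(\z,y)\in I\},\qquad
  \nu(I)=\frac1n\#\{i:e_i(\z,x_i)\in I\},
\]
and we set $\sigma=\mu+\nu$.
A \emph{threshold} is a function $\tau\colon\Xi\to\mathds R$ with $|\tau(\z)-\tau(\z')|\le\beta d(\z,\z')$.
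For any threshold, $e_i(\z,y)-\tau(\z)$ changes by at most $2\beta r$ between samples in $\Xi$ at distance at most $r$.
By condition (ii), the quantiles
\[
  Q_s(\z)=\min\{t\ge0:\mu(t,\infty)\le s\},\qquad 0<s\le1,
\]
are thresholds.
They satisfy $\mu(Q_s,\infty)\le s\le\mu[Q_s,\infty)$ and $Q_1=0$.

\begin{lemma}\label{lem:tails}
Let $k=\lceil3q\rceil$.
Outside a subset of $\Xi$ of probability at most $\delta/2$, we have for all $t\ge0$
\[
  \sigma(t+4k\beta,\infty)\le7\min\{\mu(t,\infty),\nu(t,\infty)\}+8k/n .
\]
\end{lemma}

\begin{proof}
Fix $s\in G$.
We show that each of the sets
\begin{align*}
  B^+&=\{\z\in\Xi:\nu(Q_s+4k\beta,\infty)>3s+k/n\},\\
  B^-&=\{\z\in\Xi:s>3\nu[Q_s-4k\beta,\infty)+4k/n\}
\end{align*}
has probability at most $3^{-k}$.
We may assume that the set in question is not empty.
Let $X_1',\dots,X_n'$ be an independent copy of the nodes.
Below, $I$ runs through the $k$-element subsets of $\{1,\dots,n\}$, and $\Z^I$ arises from $\Z$ by replacing $X_i$ with $X_i'$ for $i\in I$.
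Write $\tilde e_i(\z,y)=e_i(\z,y)-Q_s(\z)$.

A sample in $B^+$ has more than $3ns+k$ indices with $\tilde e_i(\z,x_i)>4k\beta$.
Since $\Z^I$ has the distribution of $\Z$, it follows that
\[
  \PP\{\Z\in B^+\}\frac{(3ns)^k}{k!}
  \le\sum_I\PP\{\Z^I\in B^+,\ \tilde e_i(\Z^I,X_i')>4k\beta\text{ for all }i\in I\}.
\]
Condition on $\Z$ on the right.
The conditional sum vanishes unless some $\z^0\in B^+$ has $d(\z^0,\Z)\le k$.
Pick one such $\z^0$.
Then $d(\z^0,\Z^I)\le2k$, so the event belonging to $I$ forces $\tilde e_i(\z^0,X_i')>0$ for all $i\in I$.
The probabilities of these $n$ independent conditions sum to at most $ns$.
Thus the conditional sum is at most $(ns)^k/k!$, which proves the claim for $B^+$.

For a sample in $B^-$, the numbers $\rho\{\tilde e_i(\z,\cdot)\ge0\}$ lie in $[0,1]$ and sum to at least $ns>k$.
So their $k$th elementary symmetric polynomial is at least $(ns-k)^k/k!$.
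Exchanging $X_i$ and $X_i'$ for $i\in I$ gives
\begin{align*}
  \PP\{\Z\in B^-\}\frac{(ns-k)^k}{k!}
  &\le\sum_I\PP\{\Z\in B^-,\ \tilde e_i(\Z,X_i')\ge0\text{ for all }i\in I\}\\
  &=\sum_I\PP\{\Z^I\in B^-,\ \tilde e_i(\Z^I,X_i)\ge0\text{ for all }i\in I\}.
\end{align*}
Condition on $\Z$ and pick $\z^0\in B^-$ as before.
The last event forces $\tilde e_i(\z^0,X_i)\ge-4k\beta$ for all $i\in I$.
Since $\z^0\in B^-$ and $d(\z^0,\Z)\le k$, at most $(ns-4k)/3+k=(ns-k)/3$ indices have this property.
So the conditional sum is at most $3^{-k}(ns-k)^k/k!$, which proves the claim for $B^-$.

The union of these sets over $s\in G$ has probability at most $5N^2\mathrm e^{-3q}\le\delta/2$.
Consider a sample in $\Xi$ outside the union, and put $t'=t+4k\beta$.
The smallest $s\in G$ with $s\ge\mu(t,\infty)$ satisfies $Q_s\le t$ and $s\le2\mu(t,\infty)+n^{-2}$.
Hence
\[
  \nu(t',\infty)\le6\mu(t,\infty)+4k/n .
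\]
If $\mu(t',\infty)>n^{-2}$, the largest $s\in G$ with $s<\mu(t',\infty)$ satisfies $Q_s>t'$ and $\mu(t',\infty)\le2s$.
Hence
\[
  \mu(t',\infty)\le6\nu(t,\infty)+8k/n,
\]
and this is trivial if $\mu(t',\infty)\le n^{-2}$.
Since tails are decreasing, the two inequalities imply the lemma.
\end{proof}

For a measure $\pi$ let $H_\pi(t)=\int(x-t)_+\dd\pi(x)=\int_t^\infty\pi(x,\infty)\dd x$.
We want to compare $H_\mu$ and $H_\nu$ for all $t$.
A union bound over a fine grid would cost $\log n$.
Instead we use $O(\log^4n)$ thresholds which move with the quantiles.
The remainders are numerous, but their stability constant is smaller by a factor of order $\log n$.

\begin{lemma}\label{lem:hinge}
There is an absolute constant $c_1\ge1$ such that, outside a subset of $\Xi$ of probability at most $\delta/2$, we have for all $t\in[0,1]$
\[
  |H_\nu(t)-H_\mu(t)|\le c_1\Big[\beta q\Big(\sigma(t,\infty)+\frac1n\Big)
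  +\sqrt{\frac{(1-t)H_\nu(t)\,q}n}+\frac{(1-t)q}n\Big].
\]
\end{lemma}

\begin{proof}
Let $\mathcal P$ consist of the thresholds $Q_s$, $s\in G$, and the constant $1$.
Put $\mathcal T=\{P\pm\xi:P\in\mathcal P,\ \xi\in G\}$, and let $\mathcal D$ be the set of powers of two in $[n^{-2},8]$.
Then $|\mathcal T|\le18N^4$ and $|\mathcal D|\le4N$.

\emph{Step 1: hinges.}
For $\tau\in\mathcal T$ and $s,m,D\in\mathcal D$, consider $g_i=(e_i-\tau)_+$ on
\[
  S=\{\z\in\Xi:\sigma(\tau,\infty)\le s,\ \widehat g\le m,\ 1-\tau\le D\}.
\]
Alternative (b) holds with $u_i=2\beta r\one\{e_i>\tau\}$ and $b=2\beta s$.
We apply Theorem~\ref{thm:bernstein} with $V=Dm$ and $p=8q$.
Outside a subset of $S$ of probability at most $4\mathrm e^{-8q}$, it gives
\begin{equation}\label{eq:step1}
  |\widehat g-\overline g|\lesssim\sqrt{Dmq/n}+Dq/n+\beta sq .
\end{equation}

\emph{Step 2: ramps.}
For $\tau\in\mathcal T$, $s,m\in\mathcal D$ and $\ell\in\{1/n,2/n,\dots,1\}$, consider $g_i=\min\{(e_i-\tau+\ell)_+,\ell\}$ on
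\[
  S=\big\{\z\in\Xi:\sigma(\tau-\ell,\infty)\le s,\ \widehat g\le m,\
  \mu[\tau-N\ell/4,\,\tau+N\ell/4]\le2s/N\big\}.
\]
If $2\beta r\le N\ell/8$, then $\ell+2\beta r\le N\ell/4$, and alternative (a) holds with
\[
  u_i=2\beta r\one\{|e_i-\tau|\le N\ell/4\}.
\]
Otherwise $\ell<16\beta r/N$, and alternative (b) holds with $u_i=\ell\one\{e_i>\tau-\ell\}$.
In both cases we may take $b=16\beta s/N$.
We apply Theorem~\ref{thm:bernstein} with range $[0,\ell]$, $V=\ell m$ and $p=8q+N\le2Nq$.
Outside a subset of $S$ of probability at most $4\mathrm e^{-8q}/n$, it gives
\begin{equation}\label{eq:step2}
  |\widehat g-\overline g|\lesssim\sqrt{N\ell mq/n}+N\ell q/n+\beta sq .
\end{equation}
The exceptional sets of both steps have total probability at most $8\cdot18N^4(4N)^3\mathrm e^{-8q}\le\delta/2$.

\emph{Step 3: decomposition.}
Fix $\z\in\Xi$ outside these sets, and let $t\in[0,1]$.
If $1-t<1/n$, then $H_\mu(t)$ and $H_\nu(t)$ are at most $\beta\sigma(t,\infty)$ and we are done.
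Otherwise let $s,m,D\in\mathcal D$ be obtained by rounding up
\[
  \sigma(t,\infty)+1/n,\qquad H_\nu(t)+(1-t)/n,\qquad 1-t,
\]
respectively.
Let $P\in\mathcal P$ minimize $a=|P(\z)-t|$.
Then $a\le1-t\le D$.

If $a\ge n^{-2}$, we round $a$ to a neighbouring $\xi\in G$.
We round up and take $\tau=P+\xi$ if $P(\z)<t$, and round down and take $\tau=P-\xi$ otherwise.
Then $0\le\tau(\z)-t\le2a/N$.
If $a<n^{-2}$, we take $\tau=P+\xi$ with $\xi\in G\cap[n^{-2},2n^{-2}]$, so that $0\le\tau(\z)-t<1/n$.
In both cases put $\ell=\lfloor n(\tau(\z)-t)\rfloor/n$.
Writing $\tau$ for $\tau(\z)$, we have
\[
  (x-t)_+=(x-\tau)_++\min\{(x-\tau+\ell)_+,\ell\}+\psi(x),\qquad 0\le\psi(x)\le\tfrac1n\one\{x>t\}.
\]
The term $\psi$ contributes at most $\beta\sigma(t,\infty)$ to $|H_\nu(t)-H_\mu(t)|$.
Since $\tau\ge t$, the sample lies in the set $S$ of Step~1, and the first term obeys \eqref{eq:step1}.

The second term vanishes unless $\ell>0$.
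In that case $a\ge n^{-2}$ and $N\ell\le2a\le2D$, so \eqref{eq:step2} is of the same order as \eqref{eq:step1}.
It remains to check that $\z$ lies in the set $S$ of Step~2.
The first two conditions follow from $\tau-\ell\ge t$.
For the third, $2a/N+a/2<a$ shows that
\[
  [\tau-N\ell/4,\,\tau+N\ell/4]\subset(t-a,t+a).
\]
The interval $(t-a,t+a)$ contains none of the quantiles in $\mathcal P$ and lies to the right of $Q_1=0$.
If it lies between $Q_{s'}$ and $Q_{s''}$ for neighbours $s'>s''$ in $G$, its $\mu$-measure is at most
\[
  s'-s''\le2s''/N\le2\mu(t,\infty)/N\le2s/N .
\]
If it lies beyond the last quantile, its $\mu$-measure is at most $n^{-2}\le s/N$.
Adding the three contributions and inserting $s$, $m$ and $D$ proves the lemma.
\end{proof}

We can now prove the main result.
For a convex loss $\Phi$ and $\eta\ge0$ we write $\Phi_\eta=\Phi(\cdot-\eta)$.

\begin{theorem}\label{thm:main}
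There is an absolute constant $c$ with the following property.
Let $\Xi$ be admissible, let $0<\delta<1$, and put
\[
  q=\log\frac{5\log n}\delta,\qquad
  \eta=c\Big(C_2+\frac{C_1}n\Big)q,\qquad
  \varepsilon=c\sqrt{\frac qn}.
\]
Then with probability at least $1-\gamma-\delta$ we have $\Z\in\Xi$ and, simultaneously for all convex losses $\Phi$,
\[
  \sqrt{\CV_{\Phi_\eta}}\le\sqrt{\risk_\Phi}+\varepsilon\sqrt{\Phi(C_1)}
  \qquad\text{and}\qquad
  \sqrt{\risk_{\Phi_\eta}}\le\sqrt{\CV_\Phi}+\varepsilon\sqrt{\Phi(C_1)} .
\]
\end{theorem}

\begin{proof}
By scaling we may assume $C_1=1$.
If $n<\mathrm e^8$ and $c\ge\mathrm e^4$, then $\varepsilon\ge1$ and the inequalities hold on all of $\Xi$.
So let $n\ge\mathrm e^8$, and take a sample in $\Xi$ for which the conclusions of Lemmata~\ref{lem:tails} and~\ref{lem:hinge} hold.
Let $(\pi,\pi')$ be $(\mu,\nu)$ or $(\nu,\mu)$.
For $t\ge0$ put
\[
  t_1=t+7c_1\beta q,\qquad t_2=t_1+4k\beta,\qquad A=H_{\pi'}(t_2),\qquad B=H_\pi(t).
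\]
We claim that $\sqrt A-\sqrt B\lesssim\xi$, where $\xi=\sqrt{(1-t)_+q/n}$.
For this we may assume $A>B$ and $\sqrt A>\xi$.
Then $t_2<1$, hence $\beta q\le1-t$.
Also $H_\nu(t_2)\le\max\{A,B\}=A$.
Lemma~\ref{lem:hinge} at $t_2$ and Lemma~\ref{lem:tails} at $t_1$ give
\[
  A\le H_\pi(t_2)+7c_1\beta q\,\pi(t_1,\infty)+c_1\big(9\beta qk/n+\sqrt A\,\xi+\xi^2\big).
\]
The first two terms sum to at most $B$, because $H_\pi(t)-H_\pi(t_2)\ge(t_1-t)\pi(t_1,\infty)$.
Further, $k\le4q$ implies $\beta qk/n\le4\xi^2$.
Therefore
\[
  \sqrt A-\sqrt B\le(A-B)/\sqrt A\le38c_1\xi,
\]
as claimed.
Since $H_{\pi'}$ is decreasing, for large enough $c$ we have shown
\begin{equation}\label{eq:hinge}
  \sqrt{H_{\pi'}(t+\eta)}\le\sqrt{H_\pi(t)}+\varepsilon\sqrt{(C_1-t)_+}\qquad\text{for all }t\ge0 .
\end{equation}
Every convex loss has the form $\Phi(x)=\int(x-t)_+\dd\omega(t)$, where the measure $\omega$ on $[0,\infty)$ is its second derivative.
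We take $L_2(\omega)$-norms in \eqref{eq:hinge}.
The triangle inequality and Fubini's theorem give
\[
  \Big(\int\Phi_\eta\dd\pi'\Big)^{1/2}\le\Big(\int\Phi\dd\pi\Big)^{1/2}+\varepsilon\sqrt{\Phi(C_1)} .
\]
The two choices of $(\pi,\pi')$ are the two asserted inequalities.
\end{proof}

The shift $\eta$ is the same for all losses.
To express this in terms of norms, let $\mu^*$ and $\nu^*$ be the decreasing functions on $(0,1)$ with distributions $\mu$ and $\nu$.
Thus $\nu^*$ lists the sorted residuals and $\mu^*$ is the rearranged true error.

\begin{corollary}\label{cor:norms}
On the event of Theorem~\ref{thm:main} the following holds.
\begin{enumerate}[(i)]
\item For all $1\le\alpha<\infty$ we have
$\big|\|\nu^*\|_{L_\alpha}-\|\mu^*\|_{L_\alpha}\big|\le\eta+2C_1\varepsilon^{\min\{1,2/\alpha\}}$.
\item For all rearrangement-invariant Banach function norms on $(0,1)$ with $\|\one\|=1$ and all $0<\theta\le1$,
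\[
  \|\nu^*\|\le(1+\theta)\|\mu^*\|+\eta+C_1\|\one_{(0,2\varepsilon^2/\theta)}\|,
\]
and the same is true with $\mu$ and $\nu$ exchanged.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $C_1=1$ and let $(\pi,\pi')$ be as above.
For (i), the loss $\Phi(x)=x_+^\alpha$ gives
\[
  \|(\pi'^*-\eta)_+\|_{L_\alpha}^{\alpha/2}\le\|\pi^*\|_{L_\alpha}^{\alpha/2}+\varepsilon .
\]
The map $x\mapsto x^{2/\alpha}$ is subadditive for $\alpha\ge2$ and $2$-Lipschitz on $[0,1]$ for $1\le\alpha\le2$.
Together with $\pi'^*\le(\pi'^*-\eta)_++\eta$, this proves (i).

For (ii), squaring \eqref{eq:hinge} gives $H_{\pi'}(t+\eta)\le(1+\theta)H_\pi(t)+2\varepsilon^2/\theta$.
We use the identity $\int_0^s\pi^*=\min_{t\ge0}(st+H_\pi(t))$ for both measures, and the bound $\pi'^*\le1$.
This yields
\[
  \int_0^s\pi'^*\le\int_0^s\big((1+\theta)\pi^*+\eta+\one_{(0,2\varepsilon^2/\theta)}\big)
  \qquad\text{for all } 0<s\le1 .
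\]
By the Hardy--Littlewood--P\'olya principle \cite[Chapter~2, Section~4]{BS88}, such an inequality between nonnegative decreasing functions implies the same inequality between their rearrangement-invariant norms.
\end{proof}

Next we show that the dependence on $C_2$ in Theorems~\ref{thm:square} and~\ref{thm:main} is optimal.
Lower bounds of order $\log(1/\delta)$ for one bounded loss are given in \cite{Dew26,NN26b}, and the idea of letting a method react to a single extreme feature appears in \cite{Dew26}.
We realize it with the Poisson representation of \cite{LEG18} and repeat it on many scales.

\begin{theorem}\label{thm:lower}
Let $n$ exceed an absolute constant, let $\exp(-n^{1/4})\le\delta\le\mathrm e^{-7}$, and let $J$ be an integer with $1\le J\le\log_{100}\sqrt n$.
Put $K=\log(J/\delta)-6$.
There are $\Omega$, $\rho$, $f$ and a permutation-invariant method with $\gamma=0$, $C_1=JK$ and $C_2=2$ such that, with probability larger than $\delta$, some convex loss satisfies
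\[
  \sqrt{\CV_{\Phi_{K/10}}}>\sqrt{\risk_\Phi}+n^{-1/3}\sqrt{\Phi(C_1)} .
\]
For $J=1$ we also have $\sqrt{\CV}-\sqrt{\overline\risk}\ge K/100$ with probability larger than $\delta$.
\end{theorem}

\begin{proof}
Let $f=0$, and let $\Omega$ be the disjoint union of sets $\Omega_0,\dots,\Omega_J$ with $n^3$ points each.
Let $\rho$ be uniform on each of them, with $\rho(\Omega_j)=m_j=100^{-j}\ge n^{-1/2}$ for $j\ge1$.
For every $j\ge1$ take an independent Poisson process of pairs $(u,A)$, with $u\in\mathds R$ and $A\subset\Omega_j$.
Its intensity is $\mathrm e^{-u}\mathrm du$ times the uniform distribution on the subsets of $\Omega_j$.
For a set $T$ of nodes, the \emph{height} of a pair is
\[
  u+\sum_{x\in T\cap\Omega_j}\log\big(\tfrac12+\one_A(x)\big).
\]
At $y\in\Omega_j$ the method takes the largest height of a pair with $y\in A$, clips it to $[0,K]$, and adds $(j-1)K$.
On $\Omega_0$ it returns zero.
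Adding or removing a node changes every height by at most $\log2<1$.
So $\Omega^n$ is admissible with the stated constants for almost every realization of the processes.

Fix the nodes.
By the mapping theorem, the heights in $\Omega_j$ again form a Poisson process with intensity $\mathrm e^{-u}\mathrm du$.
The attached sets $A$ are independent of the heights.
They contain the points of $\Omega_j$ independently, nodes with probability $3/4$ and other points with probability $1/2$.
Call $j$ \emph{active} if exactly one height in $\Omega_j$ exceeds $-1$ and this height exceeds $K+1$.
This has probability $\mathrm e^{-K-1}\exp(-\mathrm e)\ge\mathrm e^2\delta/J$.
So some $j$ is active with probability at least $1-\exp(-\mathrm e^2\delta)>3\delta$.
Take the smallest active $j$ and the set $A$ of its highest pair.
On $\Omega_j$, all leave-one-out models equal $(j-1)K+K\one_A$.

With probability $1-o(1)$ the nodes are distinct and each $\Omega_l$, $l\ge1$, contains at least $0.99nm_l$ of them.
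Given such nodes and all heights, Hoeffding's inequality shows that with probability $1-o(1)$ the set $A$ contains at least $0.7nm_j$ nodes and satisfies $\rho(A)\le0.52m_j$.
Both $o(1)$ terms are uniform in $J$ and $\delta$.
So for large $n$ all of this occurs with probability larger than $\delta$.
By Fubini's theorem we can fix a realization of the processes for which the probability over the nodes is still larger than $\delta$.

On this event, the loss $\Phi(x)=(x-(j-1)K)_+$ satisfies
\[
  \risk_\Phi\le Km_j\Big(0.52+\sum_{l\ge1}\frac{l+1}{100^l}\Big)\le0.55Km_j
  \quad\text{and}\quad
  \CV_{\Phi_{K/10}}\ge0.63Km_j .
\]
The square roots differ by at least $0.05\sqrt K\,n^{-1/4}$, which exceeds $n^{-1/3}\sqrt{JK}$ for large $n$.
For $J=1$ we have $\CV\ge0.7K^2/100$ and $\overline\risk\le0.52K^2/100$ on the same event.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item
In Theorem~\ref{thm:lower} we have $C_1/n\le C_2$, and the $\varepsilon$ of Theorem~\ref{thm:main} is below $n^{-1/3}$ for large $n$.
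The largest $J$ gives $K=q-O(1)$, so the shift has to be of order $C_2q$.
The case $J=1$ shows that the term $C_2p$ in Theorem~\ref{thm:square} is necessary.
The other term, $C_1\sqrt{p/n}$, is the binomial fluctuation of a method which ignores the data and has error $C_1\one_A$ with $\rho(A)=1/2$.
\item
If only condition (i) is known, one has to take $C_2=2C_1$.
Then neither \eqref{eq:BH} nor our bounds improve on the estimate $|\CV-\overline\risk|\le C_1^2$, which holds on all of $\Xi$.
Applications therefore need a separate bound on $C_2$.
\end{enumerate}
\end{remark}

\section{Application to Shepard's model}\label{sec:shepard}

As in \cite[Section~4]{BH21}, let $\rho$ be uniform on the torus $\mathds T=\mathds R/\mathds Z$, with periodic distance $|x-y|$.
Let $f\colon\mathds T\to\mathds R$ have Lipschitz constant $L$.
Shepard's model is
\[
  R_h(\z)(y)=\frac{\sum_jK_h(y,x_j)f(x_j)}{\sum_jK_h(y,x_j)},\qquad K_h(y,x)=\kappa(h|x-y|),
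\]
with the value zero where the denominator vanishes.
We assume that $\kappa\colon[0,\infty)\to[0,1]$ vanishes on $(1,\infty)$ and is at least $1/2$ on $[0,1/2]$.
The hat kernel from the experiments in \cite{BH21} is an example.

\subsection{Theory}

Let $2\le h\le n/12$, and divide $\mathds T$ into $m=\lceil2h\rceil\le3h$ equal half-open arcs.
Let $\Xi_h$ be the set of samples with between $n/(2m)$ and $2n/m$ nodes in every arc.
We write $\risk_h=\risk(R_h(\Z_{-1}))$.

\begin{lemma}\label{lem:shepard}
The set $\Xi_h$ is admissible with $C_1=L/h$, $C_2=96L/n$ and $\gamma\le6h\,\mathrm e^{-n/(24h)}$.
\end{lemma}

\begin{proof}
Chernoff's bounds give $\gamma\le2m\,\mathrm e^{-n/(8m)}$.
Let $\z\in\Xi_h$.
After one node is removed, every arc still contains at least $n/(4m)$ nodes.
The function $K_h(y,\cdot)$ is at least $1/2$ on the arc containing $y$, and it vanishes outside at most seven arcs.
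Hence
\begin{equation}\label{eq:den}
  \frac n{24h}\le\sum_{j\ne i}K_h(y,x_j)\le\frac{7n}h .
\end{equation}
So $R_h(\z_{-i})(y)$ is an average of values within $L/h$ of $f(y)$.
This gives $C_1$, as in \cite[Lemma~4.1]{BH21}.
For $\z'\in\Xi_h$ and $\theta=R_h(\z'_{-i})(y)$ we have
\[
  R_h(\z_{-i})(y)-\theta=
  \frac{\sum_{j\ne i}\big[K_h(y,x_j)(f(x_j)-\theta)-K_h(y,x_j')(f(x_j')-\theta)\big]}{\sum_{j\ne i}K_h(y,x_j)} .
\]
A bracket vanishes if $x_j=x_j'$, and otherwise has modulus at most $4L/h$.
With \eqref{eq:den} we obtain $C_2$.
\end{proof}

By Theorem~\ref{thm:square} and Remark~\ref{rem:sym}, with probability at least $1-\gamma-\delta$,
\begin{equation}\label{eq:shepard}
  \big|\sqrt{\CV(\Z,h)}-\sqrt{\risk_h}\big|\lesssim\frac Lh\sqrt{\frac pn}+\frac{Lp}n .
\end{equation}
Likewise, by Corollary~\ref{cor:norms} the residuals give the $L_\alpha$-errors for all $1\le\alpha<\infty$ at once, up to a constant times $Lh^{-1}(q/n)^{1/\max\{2,\alpha\}}+Lq/n$.
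To turn \eqref{eq:shepard} into a statement about ratios, we bound the risk from below.

\begin{lemma}\label{lem:risk}
If $f$ is not constant, there is $c_f>0$ such that for all $2\le h\le n/12$
\[
  \PP\Big\{\Z\in\Xi_h,\ \risk_h<\frac{c_f}{nh}\Big\}\le\frac1{c_fh}.
\]
\end{lemma}

\begin{proof}
Consider the independent random elements $F_j=K_h(\cdot,X_j)(f(X_j)-f)$ of $L_2(\mathds T)$, $2\le j\le n$.
By \eqref{eq:den} we have $\sqrt{\risk_h}\ge\frac h{7n}\|\sum_jF_j\|$ on $\Xi_h$.
The pointwise bound $|F_j(y)|\le(L/h)\one\{|y-X_j|\le1/h\}$ and Young's convolution inequality give
\[
  \|F_j\|^2\le2L^2h^{-3}
  \quad\text{and}\quad
  \EE\langle F_j,g\rangle^2\le4L^2h^{-4}\|g\|^2\quad\text{for } g\in L_2(\mathds T).
\]
Choose $l\ne0$ such that the Fourier coefficient $f_l$ of $f$ is not zero.
Then $\|f(\cdot+t)-f\|\ge4|ltf_l|$ for $|lt|\le1/2$.
So for $h\ge|l|$
\[
  \EE\|F_j\|^2\ge\frac14\int_{|t|\le1/(2h)}\|f(\cdot+t)-f\|^2\dd t\ge ah^{-3},\qquad a=|lf_l|^2/3 .
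\]
Let $W_j$ be the projection of $F_j$ onto the orthogonal complement of $\EE F_j$.
The $W_j$ are centred, and $\|\sum_jF_j\|\ge\|\sum_jW_j\|$.
If $h$ exceeds a constant depending on $f$, then
\[
  \EE\Big\|\sum_jW_j\Big\|^2\ge(n-1)(ah^{-3}-4L^2h^{-4})\ge\frac{an}{4h^3}.
\]
The variables $\|W_j\|^2$ and $\langle W_i,W_j\rangle$, $i<j$, are pairwise uncorrelated.
Hence
\[
  \operatorname{Var}\Big\|\sum_jW_j\Big\|^2\le4L^4nh^{-6}+16L^4n^2h^{-7}\le20L^4n^2h^{-7}.
\]
By Chebyshev's inequality, $\|\sum_jW_j\|^2\ge an/(8h^3)$ except with probability $1280L^4/(a^2h)$.
This proves the claim for large $h$.
For the remaining $h$ it is trivial once $c_f$ is small enough.
\end{proof}

\begin{theorem}\label{thm:oracle}
Let $f$ be Lipschitz continuous and not constant.
Let $\mathcal H_n\subset[2,\infty)$ be finite nonempty sets with $\sum_{h\in\mathcal H_n}1/h\to0$ and $\max\mathcal H_n=o(n/\log^2n)$.
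Let $h_{\CV}$ minimize $\CV(\Z,\cdot)$ over $\mathcal H_n$.
Then, in probability as $n\to\infty$,
\[
  \max_{h\in\mathcal H_n}\Big|\frac{\CV(\Z,h)}{\risk_h}-1\Big|\to0
  \qquad\text{and}\qquad
  \frac{\risk_{h_{\CV}}}{\min_{h\in\mathcal H_n}\risk_h}\to1 .
\]
\end{theorem}

\begin{proof}
For large $n$, Lemma~\ref{lem:shepard} gives $\gamma\le1/h$ for all $h\in\mathcal H_n$.
We combine \eqref{eq:shepard} for $\delta=1/h$ with Lemma~\ref{lem:risk}.
Except with probability $(2+1/c_f)\sum_h1/h\to0$, all $h\in\mathcal H_n$ satisfy
\[
  \Big|\sqrt{\CV(\Z,h)/\risk_h}-1\Big|\lesssim\frac L{\sqrt{c_f}}\Big(\sqrt{\frac{\log(5h)}h}+\sqrt{\frac hn}\,\log(5h)\Big).
\]
The right-hand side tends to zero uniformly on $\mathcal H_n$.
This is the first claim, and the second follows from it.
\end{proof}

The conditions hold, for instance, for a geometric grid of fixed ratio between $\log n$ and $n/\log^3n$.

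\subsection{Example}

Take $f(x)=|x|$ on $[-1/2,1/2]$ and $h=\sqrt n$.
By the symmetry of the kernel, $\EE F_j$ vanishes except within $1/h$ of the two kinks, where its modulus is at most $h^{-2}$.
Thus $\EE\|\sum_jF_j\|^2\le2nh^{-3}+4n^2h^{-5}$.
By \eqref{eq:den} and Lemma~\ref{lem:risk}, the risk has order $n^{-3/2}$ in probability.
For fixed $\delta$, the bounds on $|\CV(\Z,h)-\risk_h|$ have the following orders.
\begin{center}
\begin{tabular}{ll}
\hline
\cite[Theorem~4.4]{BH21} & $n^{-1/2}$\\
\eqref{eq:BH} with the constants of Lemma~\ref{lem:shepard} & $n^{-1}$\\
\eqref{eq:NN} with these constants, ignoring $\gamma$ & $n^{-3/2}$\\
Theorem~\ref{thm:square} & $n^{-7/4}$\\
\hline
\end{tabular}
\end{center}
Only the last of these is small compared to the risk.

\section{Conclusion}

Under the assumptions of Bartel and Hielscher, the dependence between the leave-one-out residuals acts like a small shift of the errors.
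For the root mean square error this costs $C_2\log(1/\delta)$.
For all convex losses and all rearrangement-invariant norms together it costs $C_2\log(\log(n)/\delta)$.
Both orders are optimal, although we have not optimized the absolute constants.

Because the bounds scale with the error that is being estimated, they remain informative when the risk is far below the squared uniform error.
For Shepard's model this is enough to prove that the width chosen by cross-validation is asymptotically as good as the best candidate.

\end{document}
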